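\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Age of Information under Stationary Age-Based Thinning:\\ A Short Proof of the $e/2$ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates that share a random access channel are useful only while they are fresh. Chen, Gatsis, Hassani and Saeedi Bidokhti proposed stationary age-based thinning for $M$ sources with Bernoulli($\theta$) arrivals on a slotted collision channel with collision feedback. Their main theorem states that its normalized average age tends to $e/2$ when $M\to\infty$ and $M\theta\to\infty$. We give a short proof that computes no age distribution. A single sample-path lemma replaces the original calculation: it gives the theorem at once under the throughput and delay properties which that calculation takes as given. A drift inequality and a fluid limit with an explicit Lyapunov functional then remove these assumptions. The result holds for the unmodified pseudo-Bayesian backoff rule, for every threshold $eM+o(M)$, and for both the upper and the lower long-run average.
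\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{onitoring} systems often collect updates from many uncoordinated sensors over one channel. Their performance is measured by the age of information (AoI), the time elapsed since the newest delivered update was generated \cite{KYG}. A small age requires a high delivery rate, and it also requires that each source be served at nearly regular intervals.

Chen, Gatsis, Hassani and Saeedi Bidokhti \cite{CGHS} meet both requirements with \emph{stationary age-based thinning} (SAT). Each of $M$ sources contends only when its packet would lower the receiver's age by at least a threshold close to $eM$. Contention is resolved by Rivest's pseudo-Bayesian ALOHA \cite{Rivest}. Their main result \cite[Theorem~3]{CGHS} is that the average age divided by $M$ tends to $e/2$ whenever the arrival rate $\theta$ satisfies $M\theta\to\infty$.

The derivation in \cite{CGHS} sets up a recursion for the distribution of the age-gain, solves for its fixed point by induction, and evaluates the age as a sum of three terms (Appendices E, G, H and J there). Three properties are used without being established for SAT.
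\begin{itemize}
\item[(P1)] Packets are delivered at rate $1/e$, as they would be if the backlog estimate were exact and large.
\item[(P2)] The mean age-gain of a contending source is $O(M)$. This is inferred from a delay bound for ALOHA below capacity, whereas SAT runs at capacity.
\item[(P3)] The age of the newest packet at a source is independent of its age-gain. Zhu et al.\ \cite{Zhu} point out this assumption for the adaptive version of the policy.
\end{itemize}

Later work on threshold policies quotes the constant $e/2$ from \cite{CGHS} and analyzes other protocols. Yavascan and Uysal \cite{YU} obtain $1.4169$ with a fixed attempt probability. Topbas, Li and Ceran \cite{TLC} reach a collision-free schedule using success feedback and packets generated at will. We know of no other proof for SAT. Tsitsiklis \cite{Tsitsiklis} proved that Rivest's rule is stable for Poisson input of rate below $1/e$. That result does not apply here, because the load is critical and new contenders are produced by earlier deliveries.

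The contributions of this paper are the following, all for the symmetric model with $M\theta\to\infty$. Table~\ref{tab} lists the steps.
\begin{itemize}
\item We replace the whole distributional calculation by one sample-path lemma. Given (P1) and (P2), it yields the theorem in a few lines (Remark~\ref{rem}). Property (P3) is never needed.
\item We then dispense with (P1) and (P2). The main idea is a functional that adds the estimator's overshoot to the recent shortfall in deliveries. It cannot increase in the fluid limit, and this forces the backlog to be $o(M)$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|}
\hline
Step & Key idea & Conclusion\\ \hline
Lemma~\ref{lem:path} & Delivered packets are generated a threshold apart & Short waits give age $\approx$ half the threshold\\ \hline
Lemma~\ref{lem:wait} & One-step drift of the estimator & A small backlog gives short waits\\ \hline
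Lemma~\ref{lem:backlog} & A monotone functional of a stationary limit & The backlog is $o(M)$\\ \hline
\end{tabular}
\caption{Summary of the proof}\label{tab}
\end{table}

The general techniques are borrowed. Cutting the age at deliveries and bounding it below by convexity is standard \cite{KM,CGHS}. Fluid limits for stability are due to Rybko and Stolyar \cite{RS} and Dai \cite{Dai}. The joint drift of an ALOHA backlog and its estimate is studied in \cite{Tsitsiklis,Mikhailov,FHT}. Adding an integral over the delay window to a Lyapunov function is Krasovskii's device \cite{Krasovskii}. Beyond basic analysis and probability, the only results we invoke are the theorems of Prokhorov and Skorokhod.

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} gives bounds valid for any threshold policy, and Section~\ref{sec:sat} applies them to SAT. Section~\ref{sec:end} concludes, and the appendices prove the three lemmas.

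\section{System Model and Notation}\label{sec:model}
We use the model and Algorithm~2 of \cite{CGHS}. At the start of each slot $k\ge1$, each of $M$ sources independently receives a new packet with probability $\theta=\theta(M)\in(0,1]$, and keeps only its newest packet. A transmission is delivered if it is the only one in its slot. We write $d_i(k)=1$ if source $i$ delivers in slot $k$, and $c(k)=1$ if two or more sources transmit. Both indicators are $0$ otherwise.

The age $w_i(k)$ at the source is $0$ in a slot with an arrival and $w_i(k-1)+1$ in any other slot. The age at the receiver obeys
\[
h_i(k+1)=\begin{cases}w_i(k)+1,& d_i(k)=1,\\ h_i(k)+1,& d_i(k)=0.\end{cases}
\]
Initially $w_i(0)=0$ and $h_i(0)=1$. The \emph{age-gain} is $\delta_i=h_i-w_i$. Given an integer threshold $T\ge2$, source $i$ is \emph{active} in slot $k$ if $\delta_i(k)\ge T$. Only active sources may transmit.

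Under SAT, active sources transmit independently with probability $p(k)=1/\max(1,n(k))$, where $n(0)=0$ and
\begin{equation}\label{eq:rivest}
n(k+1)=\begin{cases}n(k)+\frac1e+\frac1{e-2},& c(k)=1,\\[2pt]
\max\big(\frac1e,\;n(k)+\frac1e-1\big),& c(k)=0.\end{cases}
\end{equation}
The algorithm in \cite{CGHS} has $\min(M\theta,1/e)$ in place of $1/e$. Since $M\theta\to\infty$, the two agree for large $M$. Its threshold is $T^*=\lfloor eM-1/\theta+1\rfloor$, so $T^*/M\to e$. We take $M\ge2$ throughout.

\subsection{Notation}
For a process $Z$, let
\[
\av{Z}_K=\frac1K\sum_{k=1}^K\E Z(k),\qquad \av{Z}=\limsup_{K\to\infty}\av{Z}_K .
\]
The normalized average AoI is $J^{SAT}(M)=\lim_{K}J_K(M)$, where
\[
J_K(M)=\frac1{M^2}\sum_{i=1}^M\av{h_i}_K=\frac{\av{h_1}_K}{M}
\]
by symmetry. We treat the upper and lower limits in $K$ separately, so the existence of this limit is not needed.

Let $N(k)$ be the number of active sources, and let $D(k)$ be the total number of deliveries before slot $k$ (zero for $k\le0$). The \emph{waiting time} $y_i$ counts the active slots of source $i$ since its last delivery: $y_i(0)=0$ and
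\begin{equation}\label{eq:y}
y_i(k+1)=(1-d_i(k))\,y_i(k)+1_{\{i\text{ is active in slot }k+1\}}.
\end{equation}
We write $s^+=\max(s,0)$. Note that $\E w_i(k)\le1/\theta$, because $\Pr(w_i(k)\ge m)\le(1-\theta)^m$.

\section{Lower and Upper Bounds}\label{sec:bounds}
After a delivery, a source stays inactive for about $T$ slots. This has two consequences. Its average age is about $T/2$ unless it waits long. Also, the inactive sources are essentially those that delivered in the last $T$ slots, so that
\[
R(k)=\big|M-N(k)-\big(D(k)-D(k-T)\big)\big|
\]
is small. The second statement is a slot-by-slot form of Little's law \cite{Little}.

\begin{lemma}\label{lem:path}
For any access rule under which only active sources transmit,
\begin{gather}
\frac T2\le\liminf_{K\to\infty}\av{h_i}_K\le\av{h_i}\le\Big(\sqrt{T/2}+\sqrt{1/\theta}+\sqrt{\av{y_i}}\Big)^2,\label{eq:age}\\
\av{R}\le M\Big(\sqrt{\frac{8}{\theta T}}+\frac1T\Big).\label{eq:window}
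\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

\begin{remark}\label{rem}
Under (P1) and (P2), Lemma~\ref{lem:path} already gives the $e/2$ limit. By (P1) and \eqref{eq:window}, $\av N=M-T/e+o(M)=o(M)$. Since $y_i\le\delta_i1_{\{i\text{ active}\}}+w_i$, (P2) and symmetry give $\av{y_i}\le O(\av N)+1/\theta=o(M)$. Both ends of \eqref{eq:age} are then $eM/2+o(M)$. The same lines give the limit $1/(2C)$ of \cite[Theorem~5]{CGHS} for any symmetric rule that satisfies (P2) and delivers at rate $C+o(1)$ with $T/M\to1/C$.
\end{remark}

\section{Stationary Age-Based Thinning}\label{sec:sat}
We now prove $\av{y_i}=o(M)$ for SAT directly from \eqref{eq:rivest}.

\subsection{Waiting Time}
Let $z(k)=(n(k)-2M)^+$.
\begin{lemma}\label{lem:wait}
Under SAT, $\av z\le8$ and $\av{y_i}\le80\av N+32$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wait}. The idea is that in every slot, either $n$ drifts toward $2M$ or each active source succeeds with probability at least $1/(6M)$.
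\end{proof}

\subsection{Number of Active Sources}
\begin{lemma}\label{lem:backlog}
Under SAT, if $M\theta\to\infty$ and $T/M\to e$, then $\av N=o(M)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:backlog}. In outline, we observe the system from a random slot, scale time and space by $M$, and obtain a stationary limit. The functional \eqref{eq:Lambda} never increases, and it decreases whenever the backlog differs from its estimate. By stationarity the two are equal and constant. A positive backlog would then be served at rate exactly $1/e$, which by \eqref{eq:window} leaves no backlog.
\end{proof}

\subsection{Asymptotic Age}
\begin{theorem}[{\cite[Theorem~3]{CGHS}}]\label{thm}
Let $M\theta\to\infty$. Run SAT with the threshold $T^*$, or with any threshold $T$ such that $T/M\to e$. Then
\[
\lim_{M\to\infty}\liminf_{K\to\infty}J_K(M)=\lim_{M\to\infty}\limsup_{K\to\infty}J_K(M)=\frac e2 .
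\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:wait} and~\ref{lem:backlog} give $\av{y_1}=o(M)$, and $1/\theta=o(M)$ by hypothesis. Divide \eqref{eq:age} by $M$.
\end{proof}

\section{Conclusion and Future Research}\label{sec:end}
When $M\theta\to\infty$, the average age under SAT is asymptotically half the threshold, because time spent in contention is negligible. No distribution of the age-gain is needed to see this. Our argument gives no rate of convergence in $M$, and it does not treat the adaptive threshold of \cite{CGHS}. For other access technologies Lemma~\ref{lem:path} applies unchanged, but the waiting time has to be bounded separately.

\appendices
\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
\noindent\emph{Part 1: Cycles.}
Fix a source and drop its index. Let $r_j$ be the slot of its $j$th delivery ($\infty$ if there is none), and let $g_j$ be the slot in which that packet arrived. The initial state corresponds to $r_0=g_0=-1$. Let $a_j$ be the first arrival slot at or after $g_j+T$. No packet arrives in $(g_j,r_j]$, so $a_j>r_j$.

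During the \emph{cycle} $(r_j,r_{j+1}]$ we have $h(k)=k-g_j$, and $\delta(k)$ is the latest arrival slot minus $g_j$. The source is therefore inactive on $(r_j,a_j)$ and active on $[a_j,r_{j+1}]$. In particular $g_{j+1}\ge a_j\ge g_j+T$, so at most $L=K/T+1$ cycles meet $[1,K]$. Below, $j$ ranges over these cycles and $k$ ranges over $[1,K]$.

Let $\omega_j$, $\xi_j$ and $Y_j$ count the slots of $[1,K]$ in
\[
(g_j,r_j],\qquad[g_j+T,a_j),\qquad[a_j,r_{j+1}],
\]
respectively. Intervals of the same kind are disjoint. Those of the first two kinds contain no arrival, so $w\ge m$ in their $m$th slot. In the $m$th slot of an interval of the third kind, $y=m$. Hence
\begin{equation}\label{eq:squares}
\sum_j\omega_j^2\le2\sum_kw(k),\qquad\sum_j\xi_j^2\le2\sum_kw(k),\qquad\sum_jY_j^2\le2\sum_ky(k).
\end{equation}

\noindent\emph{Part 2: The age.}
Suppose cycle $j$ has $I_j$ slots in $[1,K]$, so that $\sum_jI_j=K$. The ages in these slots are distinct positive integers smaller than $T+\xi_j+Y_j$. With the Cauchy--Schwarz inequality, this gives
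\[
\frac{K^2}{L}\le\sum_jI_j^2\le2\sum_kh(k)\le\sum_j(T+\xi_j+Y_j)^2 .
\]
Take expectations, and apply Minkowski's inequality and \eqref{eq:squares} on the right:
\[
\frac{K^2}{L}\le2K\av h_K\le\Big(T\sqrt L+\sqrt{2K/\theta}+\sqrt{2K\av y_K}\Big)^2 .
\]
Dividing by $2K$ and letting $K\to\infty$ proves \eqref{eq:age}.

\medskip
\noindent\emph{Part 3: The window.}
The source is counted in $M-N(k)$ when $k\in(r_j,a_j)$. Its $j$th delivery is counted in $D(k)-D(k-T)$ when $k\in(r_j,r_j+T]$. The symmetric difference of these two intervals lies in
\[
[g_j+T,a_j)\cup[g_j+T,r_j+T],
\]
so it contains at most $\xi_j+\omega_j+1$ slots of $[1,K]$. The index $j=0$ is not a real delivery and adds an error of at most $T$. By Cauchy--Schwarz and \eqref{eq:squares}, the source contributes at most
\[
T+\E\sum_j(\xi_j+\omega_j+1)\le T+2\sqrt{2LK/\theta}+L
\]
to $K\av R_K$. Sum over the sources, divide by $K$ and let $K\to\infty$ to obtain \eqref{eq:window}.\hfill$\square$

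\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}
\noindent\emph{Part 1: The estimator.}
Let $\E_k$ denote expectation given the history just before the transmissions of slot $k$. Let $P=\E_kc(k)$ and $\Delta=n(k+1)-n(k)$. A union bound over pairs of sources gives $P\le(Mp)^2/2$.

By \eqref{eq:rivest}, we always have $-1\le\Delta\le2$. A collision gives $\Delta\ge3/2$, and any other slot with $n\ge1$ gives $\Delta\le-3/5$. Therefore
\begin{align}
n\ge2M&\ \Longrightarrow\ P\le\tfrac18\ \text{ and }\ \E_k\Delta\le-\tfrac14,\label{eq:down}\\
P\ge\tfrac12&\ \Longrightarrow\ n\le M\ \text{ and }\ \E_k\Delta\ge\tfrac14.\label{eq:up}
\end{align}
Since $z(k+1)^2\le(z(k)+\Delta)^2$, \eqref{eq:down} gives $\E_kz(k+1)^2\le z(k)^2-z(k)/2+4$. Taking expectations and summing over $k$ yields $\av z\le8$.

\medskip
\noindent\emph{Part 2: The waiting time.}
Let $W=|n-2M|+18M$, so that $18M\le W\le20M+z$. We claim that if source $i$ is active in slot $k$, then
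\begin{equation}\label{eq:W}
\E_k\big[(1-d_i(k))\,W(k+1)\big]\le W(k)-\tfrac14 .
\end{equation}
If $n\ge2M+1$, then $W$ changes by $\Delta$ and the claim follows from \eqref{eq:down}. If $P\ge1/2$, then $W$ changes by $-\Delta$ and the claim follows from \eqref{eq:up}. In the remaining case, the identity $1-P=(1-p)^{N-1}(1+(N-1)p)$ gives
\[
\E_kd_i(k)=p(1-p)^{N-1}=\frac{1-P}{1/p+N-1}\ge\frac1{6M}.
\]
The left side of \eqref{eq:W} is then at most $W(k)+2-18M/(6M)=W(k)-1$, which proves the claim.

An inactive source has $y_i=0$, and by symmetry source $i$ is active with probability $\E N/M$. Multiplying \eqref{eq:y} by $W(k+1)$ and using \eqref{eq:W}, we find
\[
\E[y_i(k+1)W(k+1)]\le\E[y_i(k)W(k)]-\tfrac14\E y_i(k)+20\,\E N(k+1)+\E z(k+1).
\]
Summing over $k$ gives $\av{y_i}\le4(20\av N+8)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:backlog}}\label{app:backlog}
\noindent\emph{Part 1: A stationary limit.}
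Suppose that $\av N>\epsilon M$ for some $\epsilon>0$ and infinitely many $M$. For each such $M$, choose $K\ge M^2$ with
\begin{equation}\label{eq:K}
\av N_K>\epsilon M,\qquad\av z_K\le9,\qquad\av R_K\le\av R+1=o(M).
\end{equation}
This is possible by Lemma~\ref{lem:wait} and \eqref{eq:window}. Let $\kappa$ be uniform on $\{1,\dots,K\}$ and independent of the system. For $t\in\{0,\frac1M,\frac2M,\dots\}$, define
\[
q_M(t)=\frac{N(\kappa+Mt)}M,\qquad\nu_M(t)=\frac{n(\kappa+Mt)}M,\qquad x_M(t)=\frac te-\frac{D(\kappa+Mt)-D(\kappa)}M .
\]
These are the scaled backlog, its estimate, and the shortfall of deliveries relative to rate $1/e$. Extend $q_M$ as a step function, and extend $x_M$ and $\nu_M$ linearly.

We use the following form of the theorems of Prokhorov and Skorokhod \cite[Sections~5--7]{Billingsley}. Random paths with a common Lipschitz constant and tight initial values have a subsequence that can be realized on one probability space so as to converge almost surely, uniformly on bounded intervals.

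The paths $x_M$ and $\nu_M$ are $2$-Lipschitz, with $x_M(0)=0$ and $\E(\nu_M(0)-2)^+\le9/M$. So we may assume that $(x_M,\nu_M)\to(x,\nu)$ in this sense, with a Lipschitz limit and $\nu(0)\le2$. The other variables of the $M$th system are drawn from their conditional law given $(x_M,\nu_M)$.

The laws of $\kappa$ and $\kappa+\lfloor Mt\rfloor$ differ by at most $t/M$ in total variation. This has two consequences.
\begin{itemize}
\item[(i)] The law of $\big(x(t+\cdot)-x(t),\,\nu(t+\cdot)\big)$ does not depend on $t\ge0$. In particular, almost surely $0\le\nu\le2$ at all times.
\item[(ii)] By \eqref{eq:K}, $R(\kappa+\lfloor Mt\rfloor)/M\to0$ in probability. Since $T/M\to e$, for every $t>e$ we get
\begin{equation}\label{eq:q}
q_M(t)\to q(t):=x(t)-x(t-e)\quad\text{in probability}.
\end{equation}
By continuity, almost surely $0\le q\le1$ on $(e,\infty)$.
\end{itemize}

\medskip
\noindent\emph{Part 2: The limit equations.}
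Let $\gamma=(e-1)/(e-2)>2$. For $G\in[0,\infty]$, taking limits at $\infty$, define
\[
u(G)=\frac1e-Ge^{-G},\qquad f(G)=\gamma\Big(\frac2e-(1+G)e^{-G}\Big).
\]
We claim that almost surely, at every $t>e$ with $q(t)+\nu(t)>0$,
\begin{equation}\label{eq:ode}
x'(t)=u(G),\qquad\nu'(t)=f(G),\qquad\text{where }G=q(t)/\nu(t).
\end{equation}

Suppose that $(N/M,n/M)$ tends to a point $(q,\nu)\ne(0,0)$. The number of transmissions is Binomial$(N,p)$. It tends in law to Poisson$(q/\nu)$ if $\nu>0$, and to infinity if $\nu=0$. Moreover, \eqref{eq:rivest} reads $\Delta=\gamma(c(k)-1+2/e)$ whenever $n\ge1$ or $c(k)=1$, and in both cases this event has probability tending to one. Hence $\E_k[1/e-\sum_id_i(k)]\to u(G)$ and $\E_k\Delta\to f(G)$.

The increments of $x_M$ and $\nu_M$ over a fixed interval are the integrals of these bounded conditional means, up to a martingale error. That error is a sum of $O(M)$ orthogonal terms of size $O(1/M)$, so it tends to $0$ in $L^2$. Fix rationals $s_2>s_1>e$. On the event that $q+\nu>0$ throughout $[s_1,s_2]$, \eqref{eq:q} and bounded convergence give, almost surely,
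\[
x(s_2)-x(s_1)=\int_{s_1}^{s_2}u(G(t))\,dt,\qquad\nu(s_2)-\nu(s_1)=\int_{s_1}^{s_2}f(G(t))\,dt .
\]
The integrands are continuous and there are countably many such intervals, so \eqref{eq:ode} follows.

\medskip
\noindent\emph{Part 3: The limit backlog is zero.}
The function $f$ is strictly increasing, and $f(G)=\gamma\,(u(G)+e^{-1}-e^{-G})$. Thus
\begin{equation}\label{eq:signs}
u\ge0,\qquad u(1)=f(1)=0,\qquad f<0\ \text{ for }G<1,\qquad f>2u\ \text{ for }G>1 .
\end{equation}
For $t>e$, consider the bounded Lipschitz function
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\big(\nu(t)-q(t)\big)^+-\frac{\nu(t)}2+\int_{t-e}^t\big(x'(s)\big)^+ds .
\end{equation}
Write $v=x'(t)$ and $\tilde v=x'(t-e)$. For almost every $t$, all the derivatives below exist, $q'=v-\tilde v$, and the integral has derivative $v^+-\tilde v^+$. Recall that a nonnegative function has derivative zero at any zero where it is differentiable. There are three cases.

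\smallskip
\noindent\textbf{Case 1:} $q=\nu=0$. The functions $q$, $\nu$ and $(\nu-q)^+$ all have derivative zero. Hence $v=\tilde v$ and $\Lambda'=0$.

\smallskip
\noindent\textbf{Case 2:} $q<\nu$. Here $G<1$ and $v=u(G)\ge0$, so
\[
\Lambda'=\tfrac12f(G)-(v-\tilde v)+(v-\tilde v^+)\le\tfrac12f(G)<0 .
\]

\noindent\textbf{Case 3:} $q\ge\nu$ and $q>0$. Here $G\ge1$ and $(\nu-q)^+$ has derivative zero, so
\[
\Lambda'=-\tfrac12f(G)+u(G)-\tilde v^+\le0 .
\]
By \eqref{eq:signs}, the inequality is strict if $q>\nu$.

\smallskip
So $\Lambda'\le0$ almost everywhere, with strict inequality where $q\ne\nu$. But $\E\Lambda(t)$ is constant by (i). Therefore, almost surely, $q=\nu$ on $(e,\infty)$.

Now $\nu'=0$ almost everywhere: by Case~1 where $\nu=0$, and because $f(1)=0$ where $\nu>0$. So $q=\nu$ is constant on $(e,\infty)$. If this constant were positive, then $x'=u(1)=0$ there, and $q(3e)=x(3e)-x(2e)=0$, a contradiction. Hence $q\equiv0$.

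Finally, $0\le q_M\le1$, so \eqref{eq:q} at $t=3$ gives $\E q_M(3)\to0$. On the other hand, \eqref{eq:K} and the total variation bound give $\E q_M(3)\ge\epsilon-3/M$. This contradiction proves the lemma.\hfill$\square$

\end{document}
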